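\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\md}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Subpolynomial time-scale separation for nonlinear energy-based models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy persistent contrastive divergence targets the law proportional to $e^{-NV}$, where $V$ is the negative log-likelihood of an energy-based model and $N$ is the number of particles. To reach total variation accuracy $\eta$ with $d$ parameters, its particles must run about $\sqrt d/\eta$ times faster than its parameter, even for a Gaussian model. We construct a scheme that needs only $\kappa N(\kappa Nd/\eta)^{o(1)}$ particle draws, where $\kappa$ is a condition number. The energy may depend nonlinearly on the parameter, and the target needs only a bounded Hessian and a log-Sobolev inequality. The particles are drawn from small tilts of the model, under which the score is assumed to have bounded covariance.

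The proof has two parts. Polylogarithmically many draws turn the Monte Carlo error of the gradient into Gaussian noise of known covariance. Gaussian gradient noise of constant variance in every coordinate still permits sampling with $(d/\eta)^{o(1)}$ queries.
\end{abstract}

\section{Introduction}
An energy-based model (EBM) describes data by densities
\[
p_\theta(x)=e^{-E(\theta,x)}/Z_\theta,\qquad \theta\in\R^d,
\]
whose normalising constants are unknown. The gradient of the negative log-likelihood $V$ contains an expectation under $p_\theta$. Persistent contrastive divergence (PCD) \cite{You,Tie} estimates this expectation with particles that evolve alongside the parameter.

Valsecchi Oliva, Akyildiz and Duncan \cite{VAD} wrote a noisy form of PCD as a slow--fast diffusion, in which $N$ particles run $1/\varepsilon$ times faster than the parameter. They proved an averaging error of order $\varepsilon$, uniformly in time. The averaged diffusion has invariant law proportional to $e^{-NV}$. This law concentrates at the maximum likelihood estimator as $N$ grows. When $N$ is the sample size it is the flat-prior posterior, the standard example of a doubly intractable distribution \cite{MGM}.

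The ratio $1/\varepsilon$ is the price of not knowing $Z_\theta$, and for PCD it is polynomial in the dimension and in the inverse accuracy. We show that a polynomial price can be avoided, and that no exponential-family structure is needed to avoid it.

The usual methods for doubly intractable targets are the exchange algorithm \cite{MGM} and noisy Langevin or Hamiltonian schemes \cite{AFEB,SBF}. For general stochastic gradients, the high-accuracy sampler of \cite{CCDR} uses $\widetilde O(\kappa\sqrt d+\varsigma^2/\alpha)$ queries. Here $\alpha$ is the log-Sobolev constant and $\varsigma$ is the size of the whole noise vector, so that $\varsigma^2$ is of order $d$ in our setting. Gradient noise of known covariance can be subtracted from the noise injected into a Langevin step \cite{VZT}, but the polynomial discretisation error remains. With \emph{exact} gradients, smoothing and collocation gave a $d^{1/6}$ bound \cite{CCLZ}. A subpolynomial bound followed in \cite{Ope} and was extended beyond log-concavity in \cite{GYH}. Exact gradients are unavailable for an EBM, and computing them to the required precision by averaging has polynomial cost.

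Our contributions are the following.
\begin{itemize}
\item From polylogarithmically many tilted draws we produce an estimate of $\nabla V(\theta)$ whose error is, up to a negligible total variation distance, an isotropic Gaussian (Theorem~\ref{thm:gauss}). The Fisher information is never estimated.
\item We give a sampler with subpolynomial dependence on dimension and accuracy when each gradient carries Gaussian noise of variance $\sigma^2$ per coordinate (Theorem~\ref{thm:noisy}). The noise costs $\sigma^2/\alpha$ in place of $d\sigma^2/\alpha$, which is optimal up to the subpolynomial factor.
\item Together these sample $e^{-NV}$ for nonlinear EBMs with subpolynomially many draws per particle (Theorem~\ref{thm:main}). We know of no earlier subpolynomial bound for such models.
\end{itemize}

Several ideas are borrowed. The architecture of Sections~\ref{sec:av} and~\ref{sec:num} is modelled on \cite{Ope}: conditional means carried with Gaussian noise, a measure-preserving flow that centres them, tensor bounds over all splittings, and a recursion on accuracy. We claim no novelty for exact gradients, and we use no result of that paper. Cumulant bounds and Chebyshev collocation for smoothed potentials appear in \cite{CCLZ}. Iterating the Poincar\'e inequality to exploit matched moments is in the spirit of \cite{Fat}, and the splitting of a Gaussian observation is the cloning device of \cite{BBH}.

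Section~\ref{sec:bg} gives the setting and Section~\ref{sec:main} the assumptions. Section~\ref{sec:frozen} treats the particles at a frozen parameter. Section~\ref{sec:av} studies smoothed versions of the averaged potential, and Section~\ref{sec:num} builds the sampler.

\section{Background and preliminary results}\label{sec:bg}
The variable $x$ ranges over an arbitrary measure space. Given data $y_1,\dots,y_M$, put $S_\theta=-\nabla_\theta E(\theta,\cdot)$, which we call the score, and
\begin{equation}\label{eq:grad}
V(\theta)=\frac1M\sum_{j=1}^ME(\theta,y_j)+\log Z_\theta,\qquad
\nabla V(\theta)=\int S_\theta\,\md p_\theta-\frac1M\sum_{j=1}^MS_\theta(y_j).
\end{equation}
We allow a known prior potential $U_0$, which may be zero. The target is
\[
\pi\propto e^{-U},\qquad U=NV+U_0 .
\]

\begin{example}\label{ex:gauss}
Let $E(\theta,x)=\|\theta-x\|^2/2$ and $U_0=0$, so that $\pi=\cN(\theta_\star,I/N)$ with $\theta_\star$ the sample mean. By \cite[Example~2.3]{VAD}, applied in each coordinate, the parameter of noisy PCD has stationary law $\cN(\theta_\star,(1+2\varepsilon)I/N)$. Its total variation distance from $\pi$ is of order $\min\{1,\varepsilon\sqrt d\}$ \cite{DMR}. A small error $\eta$ therefore requires $1/\varepsilon\gtrsim\sqrt d/\eta$, before any discretisation.
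\end{example}

\subsection{Notation and standard facts}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a random vector or tensor, $\|\cdot\|_2$ is the root mean square of its Frobenius norm. For a tensor $T$ of order at least two, $\|T\|_{\rm sp}$ is the largest operator norm obtained by splitting its indices into two nonempty groups. Scalar matrices act on lists of vectors in $\R^d$ by linear combination, and covariances of lists are understood in the same way. Distances between random variables refer to their laws.

A law $\pi$ satisfies $\alpha$-LSI if $\KL(\nu|\pi)\le(2\alpha)^{-1}\int\|\nabla\log(\nu/\pi)\|^2\md\nu$ for all $\nu$. We use four standard facts.
\begin{itemize}
\item[(F1)] An $\alpha$-strongly log-concave law, possibly restricted to a convex set, satisfies $\alpha$-LSI. This implies the Poincar\'e inequality with constant $1/\alpha$ and $W_2^2(\nu,\pi)\le2\KL(\nu|\pi)/\alpha$ \cite{BGL}. In particular, tilting by $e^{\langle u,x\rangle}$ moves such a law by at most $\|u\|/\alpha$ in $W_2$.
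\item[(F2)] $\TV(\nu*\cN(0,\sigma^2I),\nu'*\cN(0,\sigma^2I))\le W_2(\nu,\nu')/(2\sigma)$.
\item[(F3)] If $Y\sim\cN(y,\Sigma)$ and $G^1,\dots,G^n\sim\cN(0,n\Sigma)$ are independent, then the vectors $Y+G^k-n^{-1}\sum_lG^l$ are independent with law $\cN(y,n\Sigma)$. We call this \emph{splitting}. Adding an independent Gaussian to reach a prescribed larger covariance is called \emph{topping up}. Neither operation needs $y$.
\item[(F4)] The proximal sampler \cite{LST} for $\pi\propto e^{-F}$ alternates $y\sim\cN(\theta,I)$ with a draw of $\theta$ from the density proportional to $e^{-F(\theta)-\|\theta-y\|^2/2}$. Under $\alpha$-LSI, each iteration divides the relative entropy with respect to $\pi$ by at least $(1+\alpha)^2$ \cite[Theorem~3]{CCSW}.
\end{itemize}

\section{Main results}\label{sec:main}
The argument is a composition of two reductions,
\[
\text{tilted draws}\ \longrightarrow\ \text{gradients with Gaussian noise}\ \longrightarrow\ \text{a sample from }\pi .
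\]
Neither reduction tries to make the Monte Carlo error negligible. Both make its law known, so that it can stand in for noise that the sampler would otherwise inject.

\medskip\noindent\textbf{Informal main result.}
Let $\kappa=\Lambda N(1+w^2)/\alpha$, with the constants introduced below. For every $\chi>0$, a sample within total variation distance $\eta$ of $\pi$ can be produced from at most
\[
C_\chi\,\kappa N\,\bigl(\kappa N(d+H_0)/\eta\bigr)^{\chi}
\]
particle draws, where $C_\chi$ depends only on $\chi$. The precise statement is Theorem~\ref{thm:main}. For a well-conditioned target $\alpha$ is of order $\Lambda N$, and a number of draws proportional to $N$ is necessary (Remark~\ref{rem:lower}).

\subsection{Assumptions}
The first assumption concerns the averaged dynamics and the second the frozen system. Both involve a constant $\Lambda>0$.

\medskip\noindent\textit{Assumption $(A^{\rm av})$.} Formula \eqref{eq:grad} holds, $U\in C^2(\R^d)$, $\|\nabla^2U\|\le\Lambda N$, and $\pi$ satisfies $\alpha$-LSI. We can sample an initial law whose relative entropy with respect to $\pi$ is at most $H_0$.

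\medskip
Fix a seminorm $|\cdot|_*\le\|\cdot\|$ on $\R^d$ and a number $w\ge\E|\xi|_*$, where $\xi\sim\cN(0,I)$. An \emph{admissible tilt} is a law
\begin{equation}\label{eq:tilt}
p_{\theta,u,c}\propto\exp\bigl(\langle u,S_\theta\rangle-\tfrac c2\|S_\theta\|^2\bigr)\,p_\theta,\qquad |u|_*\le\Lambda^{-1/2},\quad 0\le c\le\Lambda^{-1}.
\end{equation}
Each is an EBM with an explicit energy. A \emph{particle draw} is the value of $S_\theta$ at an independent sample from an admissible tilt.

\medskip\noindent\textit{Assumption $(A^{z})$.} For all $\theta$ and $x$ we have $|S_\theta(x)|_*\le\Lambda^{1/2}$. Every admissible tilt is well defined, and under it $\Cov(S_\theta)\preceq\Lambda I$.

\medskip
At $u=0$ and $c=0$ this bounds the Fisher information. The assumption asks that the bound survive small tilts. For the maximum norm one can take $w=\sqrt{2\log2d}$. The zero seminorm has $w=0$ and covers $E(\theta,x)=E_0(x)-\langle\theta,x\rangle$ with $E_0$ strongly convex, which includes the two families of densities analysed as examples in \cite{VAD}.

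\begin{example}[A nonlinear energy]\label{ex:nonlinear}
On $\R^{d_x}$ let
\[
E(\theta,x)=\tfrac12\|x\|^2+\sum_{k=1}^d\varphi(\theta_k,\langle v_k,x\rangle),\qquad U_0(\theta)=\tfrac N2\|\theta\|^2 .
\]
Suppose that the matrix with rows $v_k$ has norm at most one, and that $\varphi\in C^3(\R^2)$ has partial derivatives of orders one to three bounded by $1/4$. For $\max_k|u_k|\le1$ and $0\le c\le1$, the energy of \eqref{eq:tilt} has $x$-Hessian between $\frac38I$ and $\frac{13}8I$. The score is $\frac14$-Lipschitz in $x$, so (F1) gives $\Cov(S_\theta)\preceq\frac16I$. Differentiating \eqref{eq:grad} then gives $-\frac12I\preceq\nabla^2V\preceq\frac23I$. Both assumptions hold with the maximum norm, $\Lambda=2$ and $\alpha=N/2$. Starting from $\cN(0,I/N)$ gives $H_0=O(Nd)$.
\end{example}

\section{The frozen system}\label{sec:frozen}
We first find two weighted sums of particles that have almost the same fluctuations but different means. We then use one to cancel the fluctuations of the other.

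\subsection{Consequences of the Poincar\'e inequality}
\begin{lemma}\label{lem:appell}
Let $Y$ have Poincar\'e constant at most one. Put $A(\lambda)=\log\E e^{\langle\lambda,Y\rangle}$, which is finite near zero, and define the Appell tensors $\mathsf A_k(y)=\nabla_\lambda^ke^{\langle\lambda,y\rangle-A(\lambda)}|_{\lambda=0}$.
\begin{itemize}
\item[(i)] If $f$ is smooth with polynomially bounded derivatives, then
\[
\Bigl\|f(Y)-\sum_{k<n}\frac1{k!}\langle\E\nabla^kf(Y),\mathsf A_k(Y)\rangle\Bigr\|_2\le\|\nabla^nf(Y)\|_2 .
\]
\item[(ii)] The cumulant tensors satisfy $\|\nabla^kA(0)\|_{\rm sp}\le2^kk!$ for $k\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E\nabla_y^ie^{\langle\lambda,Y\rangle-A(\lambda)}=\lambda^{\otimes i}$. Hence, for a symmetric $k$-tensor $B$, the mean of $\nabla^i\langle B,\mathsf A_k\rangle$ is $k!B$ if $i=k$ and zero otherwise. All derivatives of order less than $n$ of the difference in (i) are therefore centred. Applying the Poincar\'e inequality $n$ times proves (i).

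The same argument gives $\|\langle B,\mathsf A_k(Y)\rangle\|_2\le k!\|B\|_F$. Thus $G_{p,q}=\E[\mathsf A_p\otimes\mathsf A_q]/(p!q!)$ has norm at most one as a map from $q$-tensors to $p$-tensors. Moreover,
\[
e^{A(\lambda+\lambda')-A(\lambda)-A(\lambda')}=1+\sum_{p,q\ge1}\langle G_{p,q},\lambda^{\otimes p}\otimes\lambda'^{\otimes q}\rangle .
\]
Take logarithms and compare terms of bidegree $(p,q)$. This writes $\nabla^{p+q}A(0)/(p!q!)$ as a sum of tensor products $\bigotimes_iG_{p_i,q_i}$, symmetrised on each side, with coefficients of modulus at most one. The terms are indexed by pairs of compositions of $p$ and $q$, so there are at most $2^{p+q}$ of them. Each has operator norm at most one, which proves (ii).
\end{proof}

\begin{lemma}[Matching weights]\label{lem:match}
Let $n\ge3$ be odd and $\rho=1/(24n^3)$. There are $b,c\in\R^n$, with entries of modulus at most $1/(4n)$, such that $\sum b_i=\rho$, $\sum c_i=0$, and
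\[
W_2\Bigl(\sum_ic_iZ_i+\xi,\ \sum_ib_iZ_i+\xi\Bigr)\le2^{-n}\sqrt d
\]
whenever the $Z_i\in\R^d$ are i.i.d., centred, with Poincar\'e constant at most one, and $\xi\sim\cN(0,I)$ is independent of them.
\end{lemma}

\begin{proof}
Write $n=2r+1$ and solve
\[
\dot c_i=\prod_{j\ne i}\frac{c_j}{c_j-c_i},\qquad c_i(0)=i,\qquad -r\le i\le r .
\]
The right-hand sides are the Lagrange weights for evaluation at zero. Hence
\begin{equation}\label{eq:power}
\sum_i\dot c_i=1,\qquad\sum_i\dot c_ic_i^k=0\quad(1\le k<n).
\end{equation}
At time zero the product over $j\ne0,i$ has modulus $(r!)^2/((r-i)!(r+i)!)\le1$. While $|c_j-j|\le1/(6n)$ for all $j$, each of its factors grows by a ratio of at most $1+2/(3n)$. The factor with $j=0$, if present, has modulus at most one. Thus $|\dot c_i|\le e^{2/3}<2$, and the solution stays in this range up to time $1/(12n)$.

Multiply the path by $1/(2n^2)$, keep the notation $c_i(t)$, and call its endpoints $c$ and $b$. The claims on entries and sums follow. The second identity in \eqref{eq:power} is preserved, and $\int\sum_i|\dot c_i|\,\md t\le1$.

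Put $Z=\sum c_i(t)Z_i$. The law of $Z+\xi$ solves the continuity equation with velocity $\E[\sum\dot c_iZ_i\mid Z+\xi]$. The $L^2$ norm of this velocity bounds the $W_2$ speed \cite[Theorem~8.3.1]{AGS}. To estimate it, take a bounded vector field $f$, and set
\[
\bar f(z)=\E f(z+\xi),\qquad f_i(z)=\E\bar f\Bigl(c_iz+\sum_{j\neq i}c_jZ_j\Bigr).
\]
Then $\E\nabla^kf_i(Z_i)=c_i^k\,\E\nabla^k\bar f(Z)$. Orthogonality of Hermite polynomials gives $\|\nabla^n\bar f(Z)\|_2\le\sqrt{n!}\,\|f(Z+\xi)\|_2$. By Lemma~\ref{lem:appell}(i), $\E Z_i=0$ and $\|Z_i\|_2\le\sqrt d$,
\[
\E\langle Z_i,f(Z+\xi)\rangle=\sum_{k=1}^{n-1}c_i^k\ell_k+R_i,\qquad|R_i|\le\sqrt d\,(4n)^{-n}\sqrt{n!}\,\|f(Z+\xi)\|_2,
\]
where the numbers $\ell_k$ do not depend on $i$. They cancel when we sum against $\dot c_i$. The speed is therefore at most $2^{-n}\sqrt d\sum_i|\dot c_i|$, and integration finishes the proof.
\end{proof}

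\subsection{Gaussian gradient estimates}
\begin{proposition}\label{prop:sweep}
Let $\nu$ be $1$-strongly log-concave on $\R^d$ with unknown mean $\bar x$, and let $\nu_u\propto e^{\langle u,x\rangle-\|x\|^2/2}\nu$. From at most $2n^3$ draws from $\nu$ and the laws $\nu_u$, one can produce $Y$ with $W_2(Y,\cN(\rho\bar x,I))\le4\cdot2^{-n}\sqrt d$.
\end{proposition}

\begin{proof}
Write $b\cdot X=\sum b_iX_i$ and note that $\|b\|^2\le1/(16n)$. A \emph{sweep} transforms a vector $Y$ as follows.
\begin{enumerate}
\item Draw $X,X'\sim\nu^{\otimes n}$ and $\xi\sim\cN(0,I)$ independently, and set $v=c\cdot X'+\xi$. Split $Y$ into $Y^1,\dots,Y^n$, using $\Sigma=I$ in (F3).
\item For $k=1,\dots,n$, form
\begin{equation}\label{eq:query}
u=(I-bb^\top)X+b\,(v+Y^k)+\zeta^k,\qquad\zeta^k\sim\cN\bigl(0,I-(n+1)bb^\top\bigr),
\end{equation}
and replace each $X_i$ by an independent draw from $\nu_{u_i}$.
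\item Return $b\cdot X-v$.
\end{enumerate}
By (F1), $W_2(\nu_u,\nu_{u'})\le\|u-u'\|/2$. Each round of step~2 thus halves the distance between two copies of $X$. Changing $v+Y$ by $\Delta$ moves the final $X$ by at most $\|b\|\|\Delta\|$. So the sweep is $\frac1{16}$-Lipschitz in $Y$ and $2$-Lipschitz in $v$, in the $W_2$ sense.

Suppose now that $Y\sim\cN(\rho\bar x,I)$. The lists $bY^k+\zeta^k$ are then independent, with mean $\rho b\bar x$ and covariance $I-bb^\top$. Let $X^*\sim\nu^{\otimes n}$ and $v^*=b\cdot X^*-\rho\bar x+\xi$. Lemma~\ref{lem:match} gives $W_2(v,v^*)\le2^{-n}\sqrt d$, so we first run the sweep with $v^*$. The conditional law of $X^*$ given $v^*$ is proportional to
\[
\exp\bigl(\langle v^*+\rho\bar x,b\cdot X\rangle-\tfrac12\|b\cdot X\|^2\bigr)\,\nu^{\otimes n}(\md X).
\]
Its product with the Gaussian density of $u$ given $X$ is a function of $u$ times $e^{\langle u,X\rangle-\|X\|^2/2}\nu^{\otimes n}(\md X)$. Step~2 is therefore a Gibbs sampler for this conditional law. Its output can be coupled with $X^*$ so that $\|X-X^*\|_2\le2^{-n}\sqrt{2nd}$.

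Since $b\cdot X^*-v^*=\rho\bar x-\xi$, a sweep moves $\cN(\rho\bar x,I)$ by at most $3\cdot2^{-n}\sqrt d$. Start from $Y=\rho X_0+\xi_0$ with $X_0\sim\nu$ and $\xi_0\sim\cN(0,I)$, which has error at most $\sqrt d$, and perform $n$ sweeps.
\end{proof}

\begin{theorem}[Gaussian gradient estimates]\label{thm:gauss}
Suppose that $(A^z)$ holds. For every $\theta$ and every odd $n\ge3$, at most $2n^3$ particle draws yield a vector within total variation distance $C2^{-n}\sqrt d$ of
\[
\cN\Bigl(\int S_\theta\,\md p_\theta,\ \sigma_n^2I\Bigr).
\]
Here $\sigma_n^2\le C\Lambda(w+n)^2n^6$ is known and independent of $\theta$, and $C$ is universal.
\end{theorem}

\begin{proof}
Rescale the score so that $\Lambda=1$, and put $R=10(w+n)$. Let $S$ be the score of a draw from $p_\theta$, and let $X=S/(2R)+\xi/\sqrt2$. The density of $X$ at $z$ is proportional to
\[
e^{-\|z\|^2}\,\E\exp\bigl(\langle z/R,S\rangle-\|S\|^2/(4R^2)\bigr).
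\]
By $(A^z)$, its negative logarithm has Hessian at least $(2-R^{-2})I\succeq I$ on the convex set $\{|z|_*\le R\}$. Let $\nu$ be the law of $X$ conditioned on this set. Proposition~\ref{prop:sweep} applies to $\nu$.

Completing the square shows that $\nu_u$ is obtained by conditioning the following variable on the same set:
\begin{equation}\label{eq:real}
\tfrac13(u+S/R)+\xi/\sqrt3,\qquad S\text{ drawn under }p_{\theta,\,u/(3R),\,1/(6R^2)} .
\end{equation}
The actual algorithm omits all conditioning, and stops if some $|u_i|_*$ exceeds $2R$. We couple it with the run on $\nu$.

Gaussian concentration gives $\mathbb P(|\xi|_*>R/10)\le e^{-n^2/2}$. In the run on $\nu$, every draw has seminorm at most $R$, and $\sum|b_i|$ and $\sum|c_i|$ are at most $1/4$. Substituting the definitions of $v$ and $Y^k$ in \eqref{eq:query} writes $u_i$ as a standard Gaussian plus a vector of seminorm at most $R+R/(4n)$. So $|u_i|_*\le2R$ except with probability $e^{-n^2/2}$. When this holds, the tilt in \eqref{eq:real} is admissible and the conditioning removes mass at most $e^{-n^2/2}$. The same bound holds for the draws from $\nu$. The two runs therefore agree except with probability $4n^3e^{-n^2/2}$.

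Finally, $\Cov(X)\preceq I$ gives $\|\bar x-\E X\|\le2e^{-n^2/4}$. Add a standard Gaussian to the output, apply (F2), and multiply by $2R/\rho$.
\end{proof}

\section{Averaged setting}\label{sec:av}
We now forget the particles. Throughout this section $F\in C^2(\R^d)$ and $\|\nabla^2F\|\le\delta\le1/4$. The function $F$ will be a rescaling of $U$.

\subsection{Smoothed gradients}
For $0<s\le1$ define
\[
F_s=-\log\bigl(e^{-F}*\cN(0,sI)\bigr),\qquad R_s(y,\md x)\propto e^{-F(x)-\|x-y\|^2/(2s)}\md x,
\]
\[
M_s(y)=\nabla F_s(y)=\int\nabla F(x)\,R_s(y,\md x),\qquad D(y)=\sqrt d+\|\nabla F(y)\| .
\]
For $X\sim R_s(y,\cdot)$, integration by parts gives $\E\langle X-y,(X-y)/s+\nabla F(X)\rangle=d$. Hence
\begin{equation}\label{eq:basic}
\|X-y\|_2\le2\sqrt s\,D(y),\qquad\|\nabla F(X)-\nabla F(y)\|_2\le2\delta\sqrt s\,D(y).
\end{equation}
In particular $\|M_s\|\le2D$ and $D\le2(\sqrt d+\|M_s\|)$. Since $\nabla M_s=s^{-1}\Cov(\nabla F(X),X)$, fact (F1) shows that $M_s$ is $2\delta$-Lipschitz.

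At a fixed scale $s$ we use rescaled positions and write
\[
m_t(x)=M_{st}(\sqrt s\,x),\qquad\tfrac12\le t\le1 .
\]
The Jacobian $\nabla m_t$ is symmetric and has norm at most $2\delta\sqrt s$. The heat equation gives
\begin{equation}\label{eq:burgers}
\partial_tm=\tfrac12\Delta m-\sqrt s\,(\nabla m)m .
\end{equation}
Moreover,
\begin{equation}\label{eq:split}
\|\nabla^jm_t(x)\|_{\rm sp}\le\delta C^jj!\qquad(j\ge1).
\end{equation}
To see this, let $\sqrt sX\sim R_{st}(\sqrt sx,\cdot)$. Then $t^j\nabla^jm_t(x)$ is the joint cumulant of $\nabla F(\sqrt sX)$ and $j$ copies of $X$. The vector $\frac12(X,\nabla F(\sqrt sX)/\delta)$ has Poincar\'e constant at most one, so Lemma~\ref{lem:appell}(ii) applies.

\subsection{A corrected flow}
Fix a centre $x\in\R^d$, a time $t\in[3/4,1]$ and a number $\omega\in[0,1/\delta]$. For $0\le r\le1/2$ put
\[
G=m_{t-r^2}(x+rz),\qquad H=(\nabla m_{t-r^2})(x+rz),
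\]
\[
\mu_r(\md z)\propto\exp\bigl(-\tfrac12\|z\|^2-F_{s(t-r^2)}(\sqrt s(x+rz))\bigr)\md z .
\]
For fields depending on $(z,\xi)\in\R^{2d}$, let $\nabla$ and $\partial$ denote the gradients in $z$ and $\xi$. Their adjoints under $\mu_r\otimes\cN(0,I)$ are
\[
\nabla^*f=(z+r\sqrt s\,G)\cdot f-\operatorname{div}_zf,\qquad\partial^*f=\xi\cdot f-\operatorname{div}_\xi f .
\]
Consider the differential equation
\begin{equation}\label{eq:flow}
\dot z_r=-\sqrt s\,G-\omega H\xi_r,\qquad\dot\xi_r=\omega\nabla^*H .
\end{equation}
Its field is smooth and grows linearly, so solutions exist on the whole interval. We write $G_r$ and $H_r$ for the values of $G$ and $H$ along a solution.

\begin{lemma}\label{lem:flow}
If $(z_r,\xi_r)\sim\mu_r\otimes\cN(0,I)$ for one $r$, then this holds for every $r$. If $\omega>0$, then
\begin{equation}\label{eq:identity}
G_r-\frac{\xi_r}\omega+\omega\int_0^rvH_v^2\xi_v\,\md v=m_t(x)-\frac{\xi_0}\omega .
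\end{equation}
\end{lemma}

\begin{proof}
The normalising constant of $\mu_r$ does not depend on $r$. The heat equation therefore gives
\[
\partial_r\log\mu_r=r\sqrt s\operatorname{Tr}H-rs\|G\|^2-\sqrt s\,\langle z,G\rangle=-\sqrt s\,\nabla^*G .
\]
This is the continuity equation for the velocity $-\sqrt sG$. The remaining field preserves $\mu_r\otimes\cN(0,I)$, because $\nabla^*(-H\xi)+\partial^*(\nabla^*H)=0$.

Let $\mathcal D=\partial_r-\sqrt s\,G\cdot\nabla$. By \eqref{eq:burgers},
\[
\mathcal DG=H(z+r\sqrt sG)-r\Delta m=\nabla^*H .
\]
Since $\nabla G=rH$, we get $\dot G_r=\nabla^*H-\omega rH^2\xi_r$. Subtract $\dot\xi_r/\omega$ and integrate.
\end{proof}

The right-hand side of \eqref{eq:identity} is an exact Gaussian observation of $m_t(x)$. The left-hand side contains one gradient with less smoothing, and a correction that is quadratic in the small matrix $H$.

\subsection{Derivative estimates}
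\begin{lemma}\label{lem:reg}
For a solution with the law in Lemma~\ref{lem:flow}, and for $k\ge1$, the $k$th derivatives in $r$ of $G_r$, $H_r\xi_r$ and $rH_r^2\xi_r$ have $L^2$ norm at most $(Ck)^{Ck}\sqrt d$, with $C$ universal.
\end{lemma}

\begin{proof}
Let $T_j=(\nabla^jm_{t-r^2})(x+rz)$, a symmetric tensor of order $j+1$, and let $\bar T_j=T_j/(\delta j!)$. For $j\ge1$, a \emph{multiplier} of weight $j$ contracts at least one index of $\bar T_j$ against a tensor field and leaves at least one index of $\bar T_j$ free. By \eqref{eq:split}, it increases the Frobenius norm by a factor of at most $C^j$, pointwise. Its adjoint is again a multiplier.

A \emph{word} is a composition of multipliers, of index permutations (weight zero), and of the operators $\nabla,\nabla^*,\partial,\partial^*$ and multiplication by $r$ (weight one each). Weights add. Let $I$ be the constant field equal to the identity matrix.

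\emph{Step 1: a word $\mathcal W$ of weight $k\ge1$ satisfies $\|\mathcal WI\|_2\le(Ck)^{Ck}\sqrt d$.}
Here we regard powers of $r$ as coefficients. With the natural placement of indices,
\[
\nabla\nabla^*=\nabla^*\nabla+\mathrm{Id}+r^2\sqrt s\,H,\qquad
\partial\partial^*=\partial^*\partial+\mathrm{Id},\qquad
\nabla\bar T_j=\bar T_j\nabla+(j+1)r\bar T_{j+1}.
\]
Also $\partial$ commutes with $\nabla^*$ and with multipliers, and $\nabla$ commutes with $\partial^*$.

In $\|\mathcal WI\|_2^2=\E\langle I,\mathcal W^*\mathcal WI\rangle$, move the rightmost gradient to the right until it annihilates $I$. The resulting words have one gradient fewer and no larger weight. Their coefficients have total modulus at most $Ck^2$. When no gradient remains, remove the adjoints in the same way by moving them to the left. After at most $2k$ removals only products of multipliers remain. Each contributes at most $C^{2k}d$, which proves the claim.

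\emph{Step 2: differentiation of words.}
The derivative along \eqref{eq:flow} is
\[
\mathcal D+\omega(\nabla^*H\partial-\partial^*H\nabla).
\]
The second term is a combination of two words with coefficients $\pm\omega\delta$, of modulus at most one. The operator $\mathcal D$ commutes with $\partial$ and $\partial^*$. Direct differentiation, using \eqref{eq:burgers}, gives
\[
\mathcal D\nabla=\nabla\mathcal D+r\sqrt s\,H\nabla,\qquad\mathcal D\nabla^*=\nabla^*\mathcal D+r\sqrt s\,\nabla^*H
\]
as identities between operators, and
\begin{equation}\label{eq:DT}
\mathcal DT_j=\nabla^*T_{j+1}+2r\sqrt s\sum_{\emptyset\ne A\subseteq\{1,\dots,j\}}T_{j+1-|A|}\cdot T_{|A|}
\end{equation}
as an identity between tensors. In each product one index joins the two factors, and the second factor carries the derivative indices in $A$.

We check that \eqref{eq:DT} acts by words when its indices are split into contracted and free ones. For the first term,
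\[
(\nabla^*T_{j+1})f=\nabla^*(T_{j+1}f)+T_{j+1}\nabla f .
\]
In a product, each factor has an index besides the joining one, and both groups of the split are nonempty. So one factor has a contracted index while the other has a free index. Apply them in that order, with the joining index free in the first and contracted in the second. This is a composition of two multipliers.

After normalisation, the coefficients of the products in \eqref{eq:DT} have total modulus at most
\[
\sum_{l=1}^j\binom jl\frac{l!\,(j+1-l)!}{j!}\le j^2 .
\]
Thus the derivative of $\mathcal WI$, for $\mathcal W$ of weight $k$, is a combination of fields $\mathcal W'I$ of weight at most $k+3$. Its coefficients have total modulus at most $Ck^3$.

Since $\xi=\partial^*I$, the fields $H\xi$, $rH^2\xi$ and $\dot G=\nabla^*H-\omega rH^2\xi$ are such combinations, with bounded weights and coefficients. Iterate Step~2 and apply Step~1.
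\end{proof}

\section{Numerical methods}\label{sec:numerical}\label{sec:num}
We keep the function $F$ of Section~\ref{sec:av}. A \emph{query} at $y$ returns an independent sample from $\cN(\nabla F(y),\delta I)$.

The small parameter is now $\delta$. Put $L=\lceil\log^2(1/\delta)\rceil$. The letter $P$ denotes a power of $L$ that may change from line to line. Its exponent, and the threshold below which $\delta$ must lie, may depend on the fixed exponents $p,q,h$ used below. They never depend on $d$, $F$, the scale or the position.

We write $X\approx X'$ if $\|X-X'\|_2\le\delta^{-C}2^{-L}\sqrt d$. This is smaller than $\delta^p\sqrt d$ for every fixed $p$. Finally, set
\[
a=L^{-C_1},\qquad J=\lceil2L/a^2\rceil,
\]
where $C_1$ is a large universal constant.

\subsection{Collocation}
A \emph{system} at scale $s$ consists of at most $P$ nodes $i$, with times $t_i\in[1/2,1]$, and of scalar matrices $A,W$ with $\|A\|\le P$ and $\|W\|\le P\delta^{-1/4}$. These data do not depend on $F$. Given a centre $x$ and a list $u$ of input vectors, the \emph{node values} solve
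\begin{equation}\label{eq:system}
g_i=m_{t_i}\bigl(x+(Au+Wg)_i\bigr).
\end{equation}
The right-hand side is a $P\delta^{3/4}$-contraction, so the solution is unique. For the same reason, if random points $x_i$ with values $\tilde g_i=m_{t_i}(x_i)$ satisfy $x_i\approx x+(Au+W\tilde g)_i$, then $\tilde g\approx g$. To construct a system it is therefore enough to list points and approximate linear relations between them.

\begin{lemma}\label{lem:colloc}
Consider the flow \eqref{eq:flow} with $t=1$ and the law of Lemma~\ref{lem:flow}.
\begin{itemize}
\item[(a)] Let $\omega=0$. There is a system with input $z_0$ and $\|W\|\le P$ such that $z_{\sqrt2a}-z_0$ is $\approx$ a linear combination of node values with coefficients at most $P$.
\item[(b)] Let $q,h>0$, $q+2h\le1/4$ and $\omega=2\sqrt J\delta^{-q}$. There is a system whose inputs are $z_a$, $\xi_a$ and an independent standard Gaussian $\tilde\xi$, with two kinds of nodes. The columns of $W$ have norm at most $P\delta^{-q-h}$ at \emph{inner} nodes and at most $P\delta^{h-q}$ at \emph{outer} nodes. The correction
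\[
\mathcal C=\omega\int_0^arH_r^2\xi_r\,\md r
\]
is $\approx$ a linear combination of outer node values with coefficients at most $P\delta^h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_1,\dots,r_L$ be the Chebyshev nodes of $[0,2a]$. Suppose that a random curve $f$ satisfies $\|f^{(L)}\|_2\le(CL)^{CL}\sqrt d$ on this interval. For $C_1$ large, $f$ is within $2^{-L}\sqrt d$ of its Taylor polynomial of degree $L-1$ at zero. The Lagrange basis polynomials and their derivatives are bounded by $P$. Hence $f'(0)$, and every value or integral of $f$ on the interval, is $\approx$ a linear combination of the $f(r_l)$ with deterministic coefficients at most $P$. We use this rule three times, together with Lemma~\ref{lem:reg}.

\emph{Step 1: one Jacobian factor.}
Let $x'$ be a random point, $t'\in[3/4,1]$, and let $\zeta$ be a standard Gaussian independent of $x'$. Run the flow with $\omega=0$, centre $x'$, time $t'$ and $z_0=\zeta$. Then
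\[
z_r=\zeta-\sqrt s\int_0^rG_v\,\md v,\qquad\dot G_0=\nabla m_{t'}(x')\zeta .
\]
List the points $x'+r_lz_{r_l}$, whose values are $G_{r_l}$. Each point is $\approx x'+r_l\zeta$ plus a combination of these values. The vector $\nabla m_{t'}(x')\zeta$ is also $\approx$ a combination of them. All coefficients are at most $P$. Taking $x'=x$ and $t'=1$ proves (a).

\emph{Step 2: two Jacobian factors.}
Put $H=\nabla m_{t'}(x')$ and $\lambda=\delta^{-q-h}$, so that $\|\lambda H\|\le1$. For standard Gaussians $\xi,\tilde\xi$, independent of each other and of $x'$, solve
\[
\dot\zeta_r=\lambda H\tilde\zeta_r,\qquad\dot{\tilde\zeta}_r=-\lambda H\zeta_r,\qquad(\zeta_0,\tilde\zeta_0)=(\tilde\xi,\xi).
\]
This is a rotation, because $H$ is symmetric. So $\zeta_r$ and $\tilde\zeta_r$ are standard Gaussians independent of $x'$. Apply Step~1 to each $H\zeta_{r_l}$ and $H\tilde\zeta_{r_l}$, and call the resulting nodes inner.

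All derivatives of $H\zeta_r$ and $H\tilde\zeta_r$ have $L^2$ norm at most $\sqrt d$. Hence $\zeta_{r_l}-\tilde\xi$ and $\tilde\zeta_{r_l}-\xi$ are $\approx$ combinations of inner values with coefficients at most $P\lambda$. Furthermore,
\[
H^2\xi=\lambda^{-1}\frac{\md}{\md r}H\zeta_r\Big|_{r=0}
\]
is $\approx$ a combination of node values with coefficients at most $P/\lambda$. For this last relation only, we use duplicates of the nodes, placed at the same points, and call them outer.

\emph{Step 3: the corrected flow.}
List the points $x+r_lz_{r_l}$ of the flow in (b) as inner nodes. By Lemma~\ref{lem:flow}, $\xi_{r_l}$ is a standard Gaussian independent of $z_{r_l}$. We may therefore express $H_{r_l}\xi_{r_l}$ by Step~1, with inner nodes, and $H_{r_l}^2\xi_{r_l}$ by Step~2. Now apply the interpolation rule to $\mathcal C$ and to
\[
z_r=z_a-\int_a^r(\sqrt s\,G_v+\omega H_v\xi_v)\,\md v,\qquad
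\xi_r=\xi_a+\omega(G_r-G_a)+\omega^2\int_a^rvH_v^2\xi_v\,\md v .
\]
Substitute these expressions for $z_{r_l}$ and $\xi_{r_l}$ in the relations of Steps~1 and~2. Every listed point becomes $\approx x$ plus a combination of inputs and node values. Inputs have coefficients at most $P$, inner values at most $P(\omega+\lambda)$, and outer values at most $P\omega^2/\lambda$. The coefficients in $\mathcal C$ are at most $P\omega/\lambda$. These are the stated bounds.
\end{proof}

\subsection{Estimators at unknown points}
The points in \eqref{eq:system} depend on unknown node values, so we shall see them only through Gaussian noise. A \emph{hint} for $y$ at scale $s$ is a sample from $\cN(y,\tau^2sI)$. The number $\tau\ge1/P$ is specified by the procedure that uses the hint. By (F3), one hint with smaller $\tau$ can supply $P$ procedures with independent hints. If $y$ is known, we generate its hints ourselves.

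A \emph{$(q,p)$-estimator} is a procedure that, for each $s\in(0,1]$, maps an input vector to an output vector using at most $P$ queries, and has two properties.
\begin{itemize}
\item[(E1)] When its internal randomness and the query noises are held fixed, the output is $P\delta$-Lipschitz in the input.
\item[(E2)] For every $y$, if the input is a hint for $y$, then the output is within $W_2$ distance $P\delta^pD(y)$ of $\cN(M_s(y),\delta^{2q}I)$.
\end{itemize}
For $p\le0$, returning pure noise is a $(q,p)$-estimator.

\begin{lemma}[Solving a system]\label{lem:solve}
Let $h>0$. Suppose that node $i$ of a system has a $(q_i,p_i)$-estimator, taken from a fixed finite list, with $q_i\le1/4$. Suppose that column $i$ of $W$ has norm at most $P\delta^{h-q_i}$. We are given a hint for $y=\sqrt sx$. The inputs $u$ are known, except that one may equal $(y'-y)/(a\sqrt s)$ with $y'$ known.

Then $P$ queries produce a list $Y$ that can be coupled with $Y^*\sim\cN(g,\operatorname{diag}(\delta^{2q_i}))$ so that
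\[
\|Y_i-Y_i^*\|_2\le P\bigl(\delta^{p_i}+\delta^{3/4+\min_jp_j}\bigr)\bigl(D(y)+\|u\|\bigr).
\]
With the randomness fixed, $Y$ is $P\delta$-Lipschitz in the hint and in $y'$.
\end{lemma}

\begin{proof}
Split the hint into $L$ copies and start from $Y=0$. In each of $L$ rounds, compute the points $x+Au+WY$ with a new copy of the hint in place of $y$. Add the Gaussian noise described next, and multiply by $\sqrt s$. The new $Y_i$ is the output of the $i$th estimator, at scale $st_i$, on the $i$th of these vectors.

If the current list had the law of $Y^*$, the computed points would be jointly Gaussian and centred at the exact points $x_i=x+(Au+Wg)_i$. Their covariance would be known, with norm at most $P\tau^2+P\delta^{2h}$. We take $\tau$ to be a sufficiently small negative power of $L$. We can then top up so that the vectors are independent hints for the points $\sqrt sx_i$. This is the noise added in every round.

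Put $\mathsf D=D(y)+\|u\|$. By contraction, $\|g\|\le P\mathsf D$, and hence $D(\sqrt sx_i)\le P\mathsf D$. Suppose that the current list is coupled with a list of the law of $Y^*$, with total $L^2$ error $e$, independently of the unused copies. Run the next round on both lists with the same randomness. By (E1) the outputs differ by at most $P\delta^{3/4}e$.

The outputs of the second run are independent across nodes. Couple each with its Gaussian target by (E2). The new error at node $i$ is then at most $P\delta^{3/4}e+P\delta^{p_i}\mathsf D$. The initial error is at most $P\mathsf D$, and iteration gives the stated bound. The Lipschitz bound follows from (E1) and the same contraction.
\end{proof}

Given $y_0=y$ and $s_k=(1-a^2)^ks$, define a Markov chain by
\begin{equation}\label{eq:chain}
\mathbb P(y_{k+1}\in\md y'\mid y_k)=e^{F_{s_k}(y_k)-F_{s_{k+1}}(y')}\,\cN(y_k,a^2s_kI)(\md y'),\qquad0\le k<J .
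\end{equation}
Given $y_k$, the increment $(y_{k+1}-y_k)/(a\sqrt{s_k})$ has the law $\mu_a$ with scale $s_k$, centre $y_k/\sqrt{s_k}$ and $t=1$. By integration by parts, its conditional $L^2$ norm is at most $CD(y_k)$. The semigroup property gives $\E R_{s_k}(y_k,\cdot)=R_s(y,\cdot)$. From \eqref{eq:basic} and $\sqrt{s_J}\le2^{-L}$ we obtain
\begin{equation}\label{eq:end}
\|D(y_k)\|_2\le CD(y),\qquad W_2(y_J,R_s(y,\cdot))+\|M_{s_J}(y_J)-\nabla F(y_J)\|_2\le C2^{-L}D(y).
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that a $(q,p)$-estimator exists with $0<q\le1/4$. From a hint for $y$, $P$ queries produce $\hat y_1,\dots,\hat y_J$ that can be coupled with the chain \eqref{eq:chain} so that $\|\hat y_k-y_k\|_2\le P\delta^pD(y)$. With the randomness fixed, each $\hat y_k$ is $2$-Lipschitz in the hint.
\end{lemma}

\begin{proof}
Consider the first step and the flow with $\omega=0$. The point $y+\sqrt{2s}\,a\,z_{\sqrt2a}$ has law proportional to $e^{-F_{s(1-2a^2)}}\cN(y,2a^2sI)$. By the semigroup property, the midpoint of a Brownian bridge of duration $2a^2s$ from $y$ to this point has the law of $y_1$. That is,
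\[
y_1\overset{\rm law}=y+a\sqrt{s/2}\,\bigl(z_{\sqrt2a}+\xi\bigr),\qquad\xi\sim\cN(0,I).
\]
Draw $z_0$ and split the hint in two. Use one copy to solve the system of Lemma~\ref{lem:colloc}(a), by Lemma~\ref{lem:solve} with $h=q$. Use the other copy in place of $y$ in the display.

The Gaussian noise from this copy and from the node values has known variance at most $s(2\tau^2+P\delta^{2q})$. Top it up to $a^2s/2$ and let it replace the term in $\xi$. The result is within $P\delta^pD(y)$ of $y_1$ in $W_2$, and it is $(1+P\delta)$-Lipschitz in the hint.

Repeat at the scales $s_k$. At each step compare the procedures started at $\hat y_k$ and at $y_k$ with common randomness, and couple the second with the exact transition. The errors add by \eqref{eq:end}, and $(1+P\delta)^J\le2$.
\end{proof}

\begin{proposition}[Gain of accuracy]\label{prop:gain}
Let $q,h>0$ and $q+2h\le1/4$. If a $(q,p-h)$-estimator and a $(q+2h,p-\frac12)$-estimator exist, then a $(q,p)$-estimator exists. Consequently, a $(\frac18,p)$-estimator exists for every integer $p\ge1$.
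\end{proposition}

\begin{proof}
Let $\omega=2\sqrt J\delta^{-q}$, and let $\xi^0,\dots,\xi^{J-1}$ be standard Gaussians, independent of each other and of the chain \eqref{eq:chain}. Let $\mathcal C_k$ be the correction of Lemma~\ref{lem:colloc}(b) at scale $s_k$, with
\[
x=y_k/\sqrt{s_k},\qquad z_a=(y_{k+1}-y_k)/(a\sqrt{s_k}),\qquad\xi_a=\xi^k .
\]
By \eqref{eq:identity}, the vector
\[
M_{s_{k+1}}(y_{k+1})-M_{s_k}(y_k)-\xi^k/\omega+\mathcal C_k
\]
has law $\cN(0,\omega^{-2}I)$ conditionally on $y_0,\dots,y_k,\xi^0,\dots,\xi^{k-1}$. These vectors are therefore independent. Summing them gives
\begin{equation}\label{eq:telescope}
M_{s_J}(y_J)+\sum_{k<J}\bigl(\mathcal C_k-\xi^k/\omega\bigr)\sim\cN\bigl(M_s(y),\tfrac14\delta^{2q}I\bigr).
\end{equation}

The new estimator computes the left-hand side. It splits its hint in two. From the first copy it generates the chain by Lemma~\ref{lem:chain}, using the $(q+2h,p-\frac12)$-estimator. It replaces $M_{s_J}(y_J)$ by one query at $\hat y_J$. It computes each $\mathcal C_k$ by Lemmas~\ref{lem:colloc}(b) and~\ref{lem:solve}, using the second copy of the hint when $k=0$. Inner nodes use the $(q+2h,p-\frac12)$-estimator and outer nodes use the $(q,p-h)$-estimator. The column bounds in Lemma~\ref{lem:colloc}(b) are exactly those that Lemma~\ref{lem:solve} requires.

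The query and the outer nodes contribute independent Gaussian noise of known variance at most $\delta+P\delta^{2q+2h}$. This is less than $\frac34\delta^{2q}$, and we top it up to that value.

The output is $P\delta$-Lipschitz in the hint and in the computed chain, which gives (E1). Replacing the computed chain by the exact one changes it by at most $P\delta\cdot\delta^{p-1/2}D(y)$. Conditionally on the exact chain and the Gaussian inputs, we then apply Lemma~\ref{lem:solve}. By \eqref{eq:end}, the resulting error is at most
\[
P\delta^h\bigl(\delta^{p-h}+\delta^{p+1/4}\bigr)D(y).
\]
The collocation errors and the terminal error in \eqref{eq:end} are smaller than $\delta^pD(y)$. With \eqref{eq:telescope}, this proves (E2).

For the last claim take $h=1/(32p)$ and $q_j=\frac14-2hj$. We show that a $(q_j,j/2)$-estimator exists for $0\le j\le2p$. The case $j=0$ is trivial. Given the case $j-1$, start from the trivial $(q_j,0)$-estimator. The first part raises its accuracy exponent in steps of $h$ up to $j/2$. Finally $q_{2p}=1/8$. The number of steps depends only on $p$, so all costs remain powers of $L$.
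\end{proof}

\subsection{Sampling with noisy gradients}
\begin{theorem}\label{thm:noisy}
Let $U\in C^2(\R^d)$ satisfy $\|\nabla^2U\|\le\beta$, and let $\pi\propto e^{-U}$ satisfy $\alpha$-LSI. Suppose that we can sample an initial law with relative entropy at most $H_0$. Suppose that a query at $\theta$ returns an independent sample from $\cN(\nabla U(\theta),\sigma^2I)$, with $\sigma\ge0$ known. Put $\kappa=(\beta+\sigma^2)/\alpha$.

For every $\chi>0$ and $\eta\in(0,\frac12)$, there is an algorithm whose output is within total variation distance $\eta$ of $\pi$ and which makes at most
\[
C_\chi\,\kappa\,\bigl(\kappa(d+H_0)/\eta\bigr)^\chi
\]
queries. The constant $C_\chi$ depends only on $\chi$.
\end{theorem}

\begin{proof}
The Cram\'er--Rao inequality gives $\kappa\ge1$. Put
\[
\mathsf K=\kappa(d+H_0)/\eta,\qquad p=\lceil3+10/\chi\rceil,\qquad\delta=\delta_0\mathsf K^{-\chi/2},
\]
with $\delta_0$ small depending on $\chi$. Rescale $\theta$ by setting $F(y)=U(y\sqrt{\delta/(\beta+\sigma^2)})$. Then $\|\nabla^2F\|\le\delta$, the query noise can be topped up to variance $\delta$, and the LSI constant becomes $\delta/\kappa$. We keep the name $\pi$ for the rescaled target.

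By (F4) and Pinsker's inequality, the exact proximal sampler is within $\eta/4$ of $\pi$ after
\[
k=\bigl\lceil(\kappa/\delta)\log\bigl(8(1+H_0)/\eta^2\bigr)\bigr\rceil
\]
iterations. Add $\cN(0,\vartheta^2I)$ to its output, with $\vartheta=\eta/(4\sqrt d)$. Since $\E_\pi\nabla F=0$, translating $\pi$ by $v$ costs relative entropy at most $\delta\|v\|^2/2$. The added noise therefore contributes at most $\eta/8$.

Replace each draw from $R_1(y,\cdot)$ by the point $\hat y_J$ of Lemma~\ref{lem:chain}, computed with the $(\frac18,p)$-estimator. By \eqref{eq:end}, its $W_2$ error is at most $P\delta^pD(y)$. Every such draw is followed by Gaussian noise of variance at least $\vartheta^2$. By (F2), the corresponding transition changes by at most $P\delta^pD(y)/\vartheta$ in total variation.

We sum these errors along the exact chain. Its relative entropy never exceeds $H_0$, and $\E_\pi\|\nabla F\|^2\le\delta d$. So (F1) gives $\E D(y)\le3\sqrt d+\sqrt{2\kappa H_0}$ at every iteration. The sum is at most $P\delta^{p-1}\mathsf K^4\le\eta/2$. The number of queries is at most $kP\le C_\chi\kappa\mathsf K^\chi$.
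\end{proof}

\subsection{Combined error}
\begin{theorem}[Subpolynomial time-scale separation]\label{thm:main}
Suppose that $(A^{\rm av})$ and $(A^z)$ hold. For $\eta\in(0,\frac12)$ put
\[
\kappa=\frac{\Lambda N(1+w^2)}\alpha,\qquad\mathsf K=\frac{\kappa N(d+H_0)}\eta .
\]
For every $\chi>0$ there is an algorithm whose output $\hat\theta$ satisfies $\TV(\hat\theta,\pi)\le\eta$. It uses at most $C_\chi\kappa N\mathsf K^\chi$ particle draws. It evaluates $\nabla U_0$ and the data average in \eqref{eq:grad} at most $C_\chi\kappa\mathsf K^\chi$ times. The constant $C_\chi$ depends only on $\chi$.
\end{theorem}

\begin{proof}
We may assume $\chi\le1$. To answer a query at $\theta$, sum $N$ independent outputs of Theorem~\ref{thm:gauss} and add the known terms of $\nabla U(\theta)$. The answer is within $CN2^{-n}\sqrt d$ of $\cN(\nabla U(\theta),N\sigma_n^2I)$ in total variation, uniformly in $\theta$.

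Apply Theorem~\ref{thm:noisy} with $\beta=\Lambda N$, $\sigma^2=N\sigma_n^2$, accuracy $\eta/2$ and exponent $\chi/2$. Its condition number is at most $Cn^8\kappa$, so it makes $Q\le C_\chi n^{16}\kappa\mathsf K^{\chi/2}$ queries. Choose an odd $n$ of order $\log\mathsf K$, with a constant depending on $\chi$, so that $CQN2^{-n}\sqrt d\le\eta/2$. Coupling the answers one at a time gives the error bound. The number of draws is at most $2n^3NQ$, and the powers of $n$ are absorbed by $\mathsf K^{\chi/2}$.
\end{proof}

\begin{remark}[Inexact draws]
If the algorithm uses $Q'$ draws, each accurate to $\eta/Q'$ in total variation, then its error increases by at most $\eta$. In Example~\ref{ex:nonlinear}, such draws can be produced by Theorem~\ref{thm:noisy} itself, with $\sigma=0$ and a standard Gaussian start. No sampling oracle is then needed. For every $\chi>0$, the whole algorithm uses at most $C_\chi N(N(d+d_x)/\eta)^\chi$ gradients of tilted energies.
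\end{remark}

\begin{remark}[Lower bounds]\label{rem:lower}
Take $E(\theta,x)=\|x-v\|^2/2-\langle\theta,x\rangle$ and $U_0=0$, with either $v=0$ or a fixed $v$ of norm $4/\sqrt N$. The two targets are more than $0.95$ apart in total variation. The two laws of any particle draw differ by at most $8/N$ in relative entropy. By the chain rule and Pinsker's inequality, accuracy $1/4$ for both models needs at least $N/20$ draws. The same argument with $U(\theta)=\alpha\|\theta-v\|^2/2$ shows that $\sigma^2/(20\alpha)$ queries are needed in Theorem~\ref{thm:noisy}.
\end{remark}

\section{Discussion}
The error bound of \cite{VAD} has an averaging term, a discretisation term and a finite-temperature term. Theorem~\ref{thm:main} shows that the first two can be reduced to $\eta$, in total variation, at a cost per particle that grows more slowly than any power of $d/\eta$. It requires no linearity in the parameter, no bounds on higher derivatives of the likelihood, and no stability assumption on a joint process. The third term belongs to the target and is unchanged.

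The result has limits. It concerns a new scheme, since Example~\ref{ex:gauss} rules out such a bound for noisy PCD itself. Assumption $(A^z)$ is uniform in $\theta$, and we do not derive it from the hypotheses of \cite{VAD}. The constants $C_\chi$ grow very quickly as $\chi\to0$, so the construction is not proposed as a practical method. Truncating its recursions at low depth may give useful corrections to PCD, but we have not tested this. It remains open whether a subpolynomial bound holds when the energy is only assumed to be strongly convex in $x$ with a jointly Lipschitz gradient.

\begin{thebibliography}{99}
\bibitem{AFEB} P.~Alquier, N.~Friel, R.~Everitt and A.~Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \emph{Statistics and Computing} 26, 2016.
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
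\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BBH} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.
\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S.~Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022. arXiv:2202.06386.
\bibitem{DMR} L.~Devroye, A.~Mehrabian and T.~Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\bibitem{Fat} M.~Fathi. Higher-order Stein kernels for Gaussian approximation. \emph{Studia Mathematica} 256, 2021.
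\bibitem{GYH} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{MGM} I.~Murray, Z.~Ghahramani and D.~MacKay. MCMC for doubly-intractable distributions. \emph{UAI}, 2006.
\bibitem{Ope} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{SBF} J.~Stoehr, A.~Benson and N.~Friel. Noisy Hamiltonian Monte Carlo for doubly-intractable distributions. arXiv:1706.10096.
\bibitem{Tie} T.~Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. \emph{ICML}, 2008.
\bibitem{VAD} P.~F.~Valsecchi Oliva, \"O.~D.~Akyildiz and A.~Duncan. Uniform-in-time convergence bounds for Persistent Contrastive Divergence algorithms. arXiv:2510.01944, 2025.
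\bibitem{VZT} S.~Vollmer, K.~Zygalakis and Y.~W.~Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{JMLR} 17, 2016.
\bibitem{You} L.~Younes. Estimation and annealing for Gibbsian fields. \emph{Annales de l'I.H.P. Probabilit\'es et statistiques} 24(2):269--294, 1988.
\end{thebibliography}

\end{document}
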